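\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\spn}{span}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]

\begin{document}
\title{A First-Order Characterization of Error Bounds in Vector Optimization over Unbounded Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the merit function $\theta(x)=\sup_{a\in A}(-\Delta_C(F(x)-F(a)))$ of a vector optimization problem with linear objective $F$, closed convex feasible set $A$ and weakly efficient set $E_w$. Han recently compared thirteen error bound conditions for $\theta$, three of which were shown to be sufficient only for bounded or compact $A$. We remove these restrictions whenever the set $G$ of scalarized objectives is norm compact, in particular for finitely many objectives. For one of the three conditions we also assume that $F(A)+C$ is closed. Under the same two hypotheses, the global error bound is equivalent to a first-order inequality at the solution points alone. In finite dimensions it reads $d(h,T_{E_w}(z))\le\tau\theta'(z;h)$ for $z\in E_w$ and $h\in T_A(z)$. No convexity or regularity of $E_w$ is needed. In contrast, Han's uniform negativity condition on directional derivatives is not necessary, even with two objectives. Neither of our hypotheses can be dropped. For $m$ objectives and $\|F\|=1$ we obtain the constant $(2\tau)^{(1+4\tau)^m}$, up to a factor depending on $C$, and we prove that this doubly exponential growth is unavoidable.

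\section{Introduction}

A merit function replaces a vector optimization problem by a scalar function that vanishes on the feasible set exactly at the solutions. An error bound makes this quantitative: the value of the function controls the distance to the solution set. For the problem $\operatorname{Min}_C\{F(x):x\in A\}$, with $F$ linear and $A$ closed and convex, Liu, Ng and Yang \cite{LNY} introduced the merit function
\[
\theta(x)=\sup_{a\in A}\bigl(-\Delta_C(F(x)-F(a))\bigr),
\]
where $\Delta_C$ is the oriented distance function. They related its error bounds to the linear regularity of a pair of sets. For linear and piecewise linear problems, such estimates are also studied as weak sharp minima \cite{DY,HYZ}.

Han \cite[Theorem 4.1]{Han} compared thirteen conditions for $\theta$ and proved that nine of them, including the global error bound, are always equivalent. Three of the others concern only points close to the solution set $E_w$, or points where $\theta$ is small. They are Hausdorff stability of the sublevel sets, an asymptotic condition, and an estimate on a neighborhood of $E_w$. The first was shown to imply the error bound for bounded $A$, and the other two for compact $A$. Han also proved \cite[Theorem 6.3]{Han} that, for compact $A$, the error bound follows from
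\begin{equation}\label{eq:phi}
\sup_{x\in A\setminus E_w}\varphi(x)<0,\qquad
\varphi(x):=\inf\{\theta'(x;h):h\in T_A(x),\ \|h\|=1\}.
\end{equation}
The sequel \cite{Han2} treats general functions. It keeps the boundedness and compactness assumptions in its Theorem 3.2, and it proves that \eqref{eq:phi} is necessary for convex functions.

For a convex function, weak sharp minima can be recognized at the solution points by comparing the directional derivative with the distance to the tangent cone of the solution set. This goes back to Burke and Ferris \cite{BF}; see also Lewis and Pang \cite{LP}. Nonconvex criteria for local error bounds appear in \cite{SW,WTY}. In particular, Wei, Th\'era and Yao \cite{WTY} use the Shapiro contact property to obtain tangent cone characterizations for composite-convex inequalities. The convex argument rests on the fact that a convex function lies above its linearizations. The function $\theta$ is concave and lies below them. Moreover, $E_w$ need not be Clarke regular: it can be the union of two adjacent edges of a square.

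We show that the characterization nevertheless holds for $\theta$. Let $G$ be the set of scalarized objectives defined in Section~2. It is norm compact whenever there are finitely many objectives. We obtain three results.

First, if $G$ is norm compact, then Hausdorff stability and the asymptotic condition are equivalent to the global error bound for every closed convex set $A$. So is the neighborhood estimate, provided $F(A)+C$ is closed (Theorem~\ref{thm:main}).

Second, under these two hypotheses the global error bound is equivalent to a uniform first-order inequality at the points of $E_w$, with an explicit constant (Theorem~\ref{thm:main} and Corollary~\ref{cor:fd}). Condition \eqref{eq:phi} is not necessary (Counterexample~\ref{ex:phi}). The method also characterizes local error bounds (Theorem~\ref{thm:local}).

Third, these results are sharp. Whenever $G$ is not norm compact, the equivalences fail for a suitable feasible set after one dummy variable is added (Theorem~\ref{thm:noncompact}). The worst-case constant is doubly exponential in the number of objectives (Theorem~\ref{thm:growth}).

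Section~2 fixes the notation and recalls the tools. Section~3 studies the linearizations of $\theta$ at solutions. Section~4 contains the error bound theorems, Section~5 proves their sharpness, and Section~6 concludes.

\section{Preliminaries}

\subsection{Basic notation}

Throughout, $X$ and $Y$ are real Banach spaces, $A\subseteq X$ is closed and convex, and $C\ne Y$ is a closed convex cone in $Y$. The map $F:X\to Y$ is continuous and linear, $F(X)\cap\intr C\neq\emptyset$, and $L:=\|F\|$. We assume that
\[
E_w:=\{x\in A:F(x)\notin F(A)+\intr C\}
\]
is nonempty. We write $d(x,S)$ for the distance to a set $S$, $d_H$ for the Hausdorff distance, and $B(x,r)$ for an open ball. The tangent cone $T_S(z)$ consists of the limits of $(z_n-z)/t_n$ with $z_n\in S$ and $t_n\downarrow0$. The oriented distance is $\Delta_C(y)=d(y,C)-d(y,Y\setminus C)$.

The \emph{drop} of a point $z$ and a closed ball $B$ is $D(z,B):=\co(\{z\}\cup B)$.

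\begin{lemma}[Dane\v s's drop theorem \cite{Danes,Penot}]\label{lem:drop}
Let $S\subseteq X$ be closed, $z_0\in S$, and let $B$ be a closed ball with center $x$ and radius $r$, where $0<r<d(x,S)$. Then there is $z\in S\cap D(z_0,B)$ with $S\cap D(z,B)=\{z\}$.
\end{lemma}

\subsection{Problem-specific notation}

Let $K$ be the weak$^*$ closed convex hull of the unit vectors of the dual cone $C^+$, and put $G:=F^*(K)$. The set $G$ is convex and weak$^*$ compact, and its elements have norm at most $L$. By the dual formula for $\Delta_C$ \cite{LNY,Han},
\begin{equation}\label{eq:Delta}
-\Delta_C(y)=\min_{v\in K}\langle v,y\rangle,\qquad
-\Delta_C(F(x))=\min_{g\in G}\langle g,x\rangle .
\end{equation}
For $g\in G$ let
\[
f_g(x):=\sup_{a\in A}\langle g,x-a\rangle .
\]
The function $f_g$ is nonnegative on $A$, and it is either affine or identically $+\infty$. For fixed $x$, the map $g\mapsto f_g(x)$ is convex and weak$^*$ lower semicontinuous. We also put
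\[
\widehat A:=X\setminus\bigl(A+F^{-1}(\intr C)\bigr),\qquad \Phi(t):=\{x\in A:\theta(x)\le t\}.
\]
Since $\theta$ is a supremum of $L$-Lipschitz functions and vanishes on $E_w\neq\emptyset$, it is finite everywhere.

\begin{lemma}[{\cite[Theorem 3]{LNY}, \cite[Theorems 3.1 and 3.3]{Han}}]\label{lem:basic}
The function $\theta$ is concave and $L$-Lipschitz, and $\theta(x)=\min_{g\in G}f_g(x)$ for all $x\in X$. Moreover, $E_w=\{x\in A:\theta(x)=0\}$, and there is $r>0$ such that $r\,d(x,\widehat A)\le\theta(x)\le L\,d(x,\widehat A)$ on $A$.
\end{lemma}

The set $G$ is norm compact if $F$ is a compact operator, by Schauder's theorem. It is also norm compact if $C$ is polyhedral. When $G$ is norm compact, let $P(\varepsilon)<\infty$ be the largest number of points of $G$ with mutual distances at least $\varepsilon$, and define
\begin{equation}\label{eq:Gamma}
\Gamma(\tau):=2\tau\,(2L\tau)^{P(1/(2\tau))-1},\qquad \tau\ge 1/L .
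\end{equation}
If $\dim\spn G\le m$, for instance if $\dim Y\le m$ or $\dim X\le m$, comparison of volumes gives $P(\varepsilon)\le(1+2L/\varepsilon)^m$. In that case
\begin{equation}\label{eq:upper}
L\,\Gamma(\tau)\le(2L\tau)^{(1+4L\tau)^m}.
\end{equation}

\section{Directional derivatives and the linearized merit function}

This section collects the properties of $\theta$ that will replace compactness of $A$. For $z\in E_w$ let $W(z):=\{g\in G:f_g(z)=0\}$. This set is nonempty by Lemma~\ref{lem:basic}, and $f_g(x)=\langle g,x-z\rangle$ for $g\in W(z)$. The next formula is \cite[Theorem 5.3(i)]{Han} when $A$ is compact. We include the standard argument for general $A$.

\begin{lemma}\label{lem:der}
For $z\in E_w$ and $x\in X$, we have $\theta'(z;x-z)=\min_{g\in W(z)}f_g(x)$.
\end{lemma}

\begin{proof}
Put $h=x-z$. If $g\in W(z)$, then $\theta(z+th)\le t\langle g,h\rangle$, so $\theta'(z;h)\le\langle g,h\rangle$. For $t>0$ choose $g_t\in G$ with $\theta(z+th)=f_{g_t}(z)+t\langle g_t,h\rangle$. Then $0\le f_{g_t}(z)\le2Lt\|h\|$, and by concavity $\langle g_t,h\rangle\le\theta(z+th)/t\le\theta'(z;h)$. Any weak$^*$ cluster point $g$ of $(g_t)$ as $t\downarrow0$ therefore lies in $W(z)$ and satisfies $\langle g,h\rangle\le\theta'(z;h)$.
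\end{proof}

\begin{definition}
Let $\tau>0$. Condition $(T_\tau)$ holds at $z\in E_w$ if, for every $x\in A$,
\begin{equation}\label{eq:T}
\liminf_{t\downarrow0}\frac{d(z+t(x-z),E_w)}{t}\le\tau\,\theta'(z;x-z).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:cone}
Let $z\in E_w$. If
\begin{equation}\label{eq:cone}
d(h,T_{E_w}(z))\le\tau\,\theta'(z;h),\qquad\forall h\in T_A(z),
\end{equation}
then $(T_\tau)$ holds at $z$. The converse is true if $\dim X<\infty$.
\end{proposition}

\begin{proof}
The definition of the tangent cone gives
\[
\liminf_{t\downarrow0}d(z+th,E_w)/t\le d(h,T_{E_w}(z)).
\]
This proves the first claim. Let $\dim X<\infty$, let $t_n\downarrow0$ realize the lower limit, and let $z_n\in E_w$ be nearest to $z+t_nh$. The sequence $(z_n-z)/t_n$ is bounded, so it has a cluster point in $T_{E_w}(z)$. Hence equality holds above, and $(T_\tau)$ gives \eqref{eq:cone} for $h\in A-z$. Both sides of \eqref{eq:cone} are continuous and positively homogeneous in $h$, so the inequality extends to $T_A(z)$.
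\end{proof}

We define the \emph{linearized merit function} by
\[
\Theta(x):=\inf_{z\in E_w}\theta'(z;x-z).
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:der}, $\theta\le\Theta\le L\,d(\cdot,E_w)$. The next result bounds $\Theta$ by a multiple of $\theta$. Let $\rho:=\sup\{-\Delta_C(e):\|e\|=1\}>0$.

\begin{proposition}\label{prop:Theta}
The following statements hold.
\begin{enumerate}
\item[(i)] If $A$ is weakly compact, then for each $x\in A$ there are $z\in E_w$ and $g\in W(z)$ with $f_g(x)=\theta(x)$. In particular, $\Theta=\theta$ on $A$.
\item[(ii)] If $F(A)+C$ is closed, then $\Theta\le\theta/\rho$ on $A$.
\item[(iii)] If $d(\cdot,E_w)\le\beta\theta$ on $\Phi(t_0)$ for some $\beta,t_0>0$, then $\Theta\le L\beta\theta$ on $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $x\in A$ and $g\in G$ with $f_g(x)=\theta(x)$.

(i). By \eqref{eq:Delta}, the function $a\mapsto-\Delta_C(F(x)-F(a))$ is weakly upper semicontinuous. Let $z$ maximize it on $A$. Then $\theta(x)\le\langle g,x-z\rangle=\theta(x)-f_g(z)$. Thus $f_g(z)=0$, which gives $z\in E_w$ and $g\in W(z)$.

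(ii). Take a unit vector $e\in\intr C$. If $t\ge0$ and $F(x)-te\in F(A)+C$, then $\theta(x)\ge-t\Delta_C(e)$ by \eqref{eq:Delta}. So there is a largest such $t$. For this $t$ write $F(x)-te=F(z)+c$ with $z\in A$ and $c\in C$. This is a boundary point of the convex set $F(A)+C$, whose interior is nonempty. Hence there is a unit vector $v\in Y^*$ with
\[
\langle v,F(z)+c\rangle\le\langle v,F(a)+c'\rangle,\qquad\forall a\in A,\ c'\in C.
\]
It follows that $v\in C^+$, $\langle v,c\rangle=0$, $z\in E_w$ and $F^*v\in W(z)$. Therefore
\[
\Theta(x)\le\langle v,c+te\rangle\le t\le\theta(x)/(-\Delta_C(e)).
\]
It remains to optimize over $e$.

(iii). Choose $\lambda\in(0,1)$ with $\lambda\theta(x)<t_0$, and $a_n\in A$ with $f_g(a_n)\to0$. Put $x_n=(1-\lambda)a_n+\lambda x$. Then $\theta(x_n)\le f_g(x_n)\to\lambda\theta(x)$. For large $n$ there is thus $z_n\in E_w$ with $\|x_n-z_n\|\le\beta f_g(x_n)+1/n$. Take $g_n\in W(z_n)$. Since $f_{g_n}(a_n)\ge0$,
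\[
\lambda\Theta(x)\le\lambda f_{g_n}(x)\le f_{g_n}(x_n)\le L\|x_n-z_n\|.
\]
Let $n\to\infty$ and divide by $\lambda$.
\end{proof}

The following lemma uses the usual scalarization approach to connectedness; compare \cite{Luc}.

\begin{lemma}\label{lem:conn}
For every $t>0$, the set $\{x\in A:\theta(x)<t\}$ is connected.
\end{lemma}

\begin{proof}
This set is the union of the nonempty convex sets $U_g=\{x\in A:f_g(x)<t\}$, where $g$ ranges over the convex set $G_0=\{g\in G:\inf_Ag>-\infty\}$. Let $(g_s)_{s\in[0,1]}$ be a segment in $G_0$. For each $x$, the function $s\mapsto f_{g_s}(x)$ is finite and convex on $[0,1]$, hence upper semicontinuous. So $U_{g_s}$ meets $U_{g_{s'}}$ for all $s'$ near $s$. The component containing $U_{g_s}$ is therefore locally constant in $s$, hence constant.
\end{proof}

\section{Characterizing error bounds via directional derivatives}

We now pass from the infinitesimal inequality \eqref{eq:T} to an estimate of the distance. Using a drop to exploit a tangential condition is classical \cite{Danes,Penot}. Here we use a sequence of drops whose radii at least double, and we show that the scalarizations supporting their vertices are uniformly separated. Compactness of $G$ then bounds the number of steps.

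\begin{proposition}\label{prop:core}
Let $G$ be norm compact, $\tau\ge1/L$, $x\in A\setminus E_w$ and $z_0\in E_w$. Let $\Omega$ be a convex set containing $z_0$ and $B(x,d(x,E_w))$. If \eqref{eq:T} holds for this $x$ and all $z\in E_w\cap\Omega$, then
\[
d(x,E_w)\le\Gamma(\tau)\,\theta'(z_0;x-z_0).
\]
\end{proposition}

\begin{proof}
We construct points $z_0,z_1,\dots$ in $E_w\cap\Omega$. Once $z_j$ is chosen, Lemma~\ref{lem:der} provides $g_j\in W(z_j)$ with
\[
s_j:=\theta'(z_j;x-z_j)=f_{g_j}(x)\ge\theta(x)>0 .
\]
Given $z_{j-1}$, put $r_j:=2\tau s_{j-1}$. If $r_j\ge d(x,E_w)$, we stop. Otherwise let $B_j$ be the closed ball with center $x$ and radius $r_j$. Lemma~\ref{lem:drop} gives
\[
z_j\in E_w\cap D(z_{j-1},B_j)\subseteq\Omega,\qquad E_w\cap D(z_j,B_j)=\{z_j\}.
\]

\noindent\textbf{Step 1: $s_j\ge2s_{j-1}$.}
For $t\in(0,1)$, the ball $(1-t)z_j+tB_j$ lies in $D(z_j,B_j)$. It does not contain $z_j$, because $z_j\notin B_j$. Hence it misses $E_w$, and so $d(z_j+t(x-z_j),E_w)\ge tr_j$. By \eqref{eq:T}, $\tau s_j\ge r_j=2\tau s_{j-1}$. In particular, the points $z_j$ are distinct and the balls $B_j$ increase.

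\noindent\textbf{Step 2: $s_j\le2L\tau s_{j-1}$, and $\|g_j-g_i\|\ge1/(2\tau)$ for $i<j$.}
The convex set $D(z_i,B_j)$ contains $z_i$ and $B_{i+1},\dots,B_j$. By induction it contains $z_{i+1},\dots,z_j$. Since $z_j\ne z_i$, we can write
\[
z_j=(1-\lambda)z_i+\lambda b,\qquad \lambda\in(0,1],\quad b\in B_j.
\]
The functions $f_{g_i}$ and $f_{g_j}$ are affine and nonnegative on $A$, so
\[
0=f_{g_j}(z_j)\ge\lambda f_{g_j}(b),\qquad 0\le f_{g_i}(z_j)=\lambda f_{g_i}(b).
\]
Consequently,
\[
s_j\le\langle g_j,x-b\rangle,\qquad s_i\ge\langle g_i,x-b\rangle .
\]
The first inequality gives $s_j\le Lr_j=2L\tau s_{j-1}$. Subtracting the second from the first and using Step~1, we get
\[
s_{j-1}\le s_j-s_i\le\|g_j-g_i\|\,r_j=2\tau s_{j-1}\|g_j-g_i\| .
\]

\noindent\textbf{Step 3: conclusion.}
By Step~2, the construction has a last point $z_n$, and $n+1\le P(1/(2\tau))$. The stopping rule yields
\[
d(x,E_w)\le2\tau s_n\le2\tau(2L\tau)^ns_0\le\Gamma(\tau)s_0 .\qedhere
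\]
\end{proof}

In the main theorem, statements (a), (b), (c) and (d) are, respectively, conditions (i), (xii), (xi) and (xiii) of \cite[Theorem 4.1]{Han}.

\begin{theorem}\label{thm:main}
Consider the following statements.
\begin{enumerate}
\item[(a)] There is $\kappa>0$ such that $d(x,E_w)\le\kappa\theta(x)$ for all $x\in A$.
\item[(b)] There are $\beta,t_0>0$ such that $d_H(\Phi(t),E_w)\le\beta t$ for all $t\in[0,t_0]$.
\item[(c)] $\liminf d(x,\widehat A)/d(x,E_w)>0$ as $d(x,E_w)\to0$ with $x\in A\setminus E_w$.
\item[(d)] There are $\kappa>0$ and an open set $U\supseteq E_w$ such that $d(x,E_w)\le\kappa\theta(x)$ for all $x\in A\cap U$.
\item[(e)] There is $\tau>0$ such that $(T_\tau)$ holds at every $z\in E_w$.
\item[(f)] There is $\kappa>0$ such that $d(x,E_w)\le\kappa\Theta(x)$ for all $x\in A$.
\end{enumerate}
They are related as follows.
\begin{enumerate}
\item In general, (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c) $\Rightarrow$ (d) $\Rightarrow$ (e), and (f) $\Rightarrow$ (e).
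\item If $G$ is norm compact, then (a) $\Leftrightarrow$ (b) $\Leftrightarrow$ (c) and (e) $\Leftrightarrow$ (f). Statement (e) with $\tau\ge1/L$ gives (f) with $\kappa=\Gamma(\tau)$.
\item If $G$ is norm compact and $F(A)+C$ is closed, then all six statements are equivalent. Statement (e) with $\tau\ge1/L$ gives (a) with $\kappa=\Gamma(\tau)/\rho$, and with $\kappa=\Gamma(\tau)$ if $A$ is weakly compact.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (b) says that $d(\cdot,E_w)\le\beta\theta$ on $\Phi(t_0)$. By Lemma~\ref{lem:basic}, statement (c) says that there are $\eta,\kappa>0$ with
\begin{equation}\label{eq:near}
d(x,E_w)\le\kappa\theta(x)\quad\text{whenever }x\in A\text{ and }d(x,E_w)<\eta.
\end{equation}
(We regard (c) as true if $A=E_w$.) The implications (a) $\Rightarrow$ (b) and (c) $\Rightarrow$ (d) are now immediate, and (b) $\Rightarrow$ (c) follows from $\theta\le L\,d(\cdot,E_w)$.

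\noindent\textbf{(c) $\Rightarrow$ (b).}
The set $S=\{x\in A:\theta(x)<\eta/(2\kappa)\}$ is connected by Lemma~\ref{lem:conn}. On $S$, the continuous function $d(\cdot,E_w)$ takes the value $0$, and by \eqref{eq:near} it omits the value $\eta/2$. So it is less than $\eta/2$ on $S$, and \eqref{eq:near} applies throughout $S$. This gives (b) with $\beta=\kappa$ and $t_0=\eta/(4\kappa)$.

\noindent\textbf{(d) $\Rightarrow$ (e) and (f) $\Rightarrow$ (e).}
Let $z\in E_w$, $x\in A$ and $x_t=z+t(x-z)$. Under (d), we have $d(x_t,E_w)\le\kappa\theta(x_t)$ for small $t>0$. Under (f), the same holds with $\Theta$ in place of $\theta$. Since $\theta(x_t)\le\Theta(x_t)\le t\theta'(z;x-z)$, both give $(T_\kappa)$ at $z$.

From now on let $G$ be norm compact.

\noindent\textbf{(e) $\Rightarrow$ (f).}
We may enlarge $\tau$ so that $\tau\ge1/L$. Apply Proposition~\ref{prop:core} with $\Omega=X$, and take the infimum over $z_0\in E_w$.

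\noindent\textbf{(b) $\Rightarrow$ (a).}
The implications already proved show that (b) gives (f). By Proposition~\ref{prop:Theta}(iii), it also gives $\Theta\le L\beta\theta$ on $A$. Together these yield (a).

Finally, part 3 follows from parts 1 and 2 and Proposition~\ref{prop:Theta}(i) and (ii).
\end{proof}

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:cone} gives the following criterion.

\begin{corollary}\label{cor:fd}
Let $\dim X<\infty$ and let $F(A)+C$ be closed, as it is when $A$ is compact. Then $\theta$ has a global error bound on $A$ if and only if there is $\tau>0$ such that
\[
d(h,T_{E_w}(z))\le\tau\,\theta'(z;h),\qquad\forall z\in E_w,\ \forall h\in T_A(z).
\]
\end{corollary}

\begin{remark}
In \cite[Theorem 4.1]{Han}, (b) $\Rightarrow$ (a) requires $A$ to be bounded, while (c) $\Rightarrow$ (a) and (d) $\Rightarrow$ (a) require $A$ to be compact. The resulting constants depend on the diameter of $A$. The constant \eqref{eq:Gamma} does not depend on $A$ once $\tau$ is given. Han's implications allow arbitrary $G$, and in that generality part~1 weakens the assumption for (c) $\Rightarrow$ (a) from compactness of $A$ to boundedness.

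Under the hypotheses of part 3, twelve of Han's thirteen conditions are equivalent. The remaining one, an error bound in the image space, cannot be added. It always holds for a single objective, whereas (a) fails for a nonzero linear function on a disc.

Inequality \eqref{eq:cone} was obtained as a necessary condition in \cite[Theorem 5.8]{Han}, for locally convex $E_w$ in Hilbert space; see also \cite[Theorem 4.7]{Han2}. The new content of Corollary~\ref{cor:fd} is its sufficiency.
\end{remark}

We turn to local error bounds. Recall that $\theta$ has one at $\bar x\in E_w$ if $d(x,E_w)\le\kappa\theta(x)$ for some $\kappa$ and all $x\in A$ near $\bar x$. The next theorem includes the case $\varphi(\bar x)=0$, for which a characterization is requested in \cite[Section 7]{Han}.

\begin{theorem}\label{thm:local}
Let $G$ be norm compact and $\bar x\in E_w$. Then $\theta$ has a local error bound at $\bar x$ if and only if there are $\tau,M,\delta>0$ such that
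\begin{enumerate}
\item[(i)] $(T_\tau)$ holds at every $z\in E_w\cap B(\bar x,\delta)$;
\item[(ii)] $\inf\{\theta'(z;x-z):z\in E_w\cap B(\bar x,\delta)\}\le M\theta(x)$ for all $x\in A$ near $\bar x$.
\end{enumerate}
Condition (ii) is automatic if $A$ is compact and $\bar x$ is the only minimizer on $A$ of each $g\in W(\bar x)$.
\end{theorem}

\begin{proof}
Suppose that $d(\cdot,E_w)\le\kappa\theta$ on $A\cap B(\bar x,\delta)$. Then (i) holds with $\tau=\kappa$, as in the proof of (d) $\Rightarrow$ (e). For $x\in A\cap B(\bar x,\delta/2)$ we have $d(x,E_w)=d(x,E_w\cap B(\bar x,\delta))$. Since $\theta'(z;x-z)\le L\|x-z\|$, (ii) holds with $M=L\kappa$.

Conversely, assume (i) and (ii), with $\tau\ge1/L$. If $\|x-\bar x\|<\delta/2$, then $\Omega=B(\bar x,\delta)$ contains $B(x,d(x,E_w))$. Proposition~\ref{prop:core} gives $d(x,E_w)\le M\Gamma(\tau)\theta(x)$ for $x\in A$ near $\bar x$.

For the last assertion, let $x_n\to\bar x$ in $A$. Proposition~\ref{prop:Theta}(i) gives $z_n\in E_w$ and $g_n\in W(z_n)$ with $\theta'(z_n;x_n-z_n)=\langle g_n,x_n-z_n\rangle=\theta(x_n)\to0$. Let $(z,g)$ be a norm cluster point of $(z_n,g_n)$. Then $z$ minimizes $g$ on $A$ and $\langle g,\bar x-z\rangle=0$. So $g\in W(\bar x)$, and hence $z=\bar x$. By compactness $z_n\to\bar x$. Thus (ii) holds with $M=1$ for every $\delta$.
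\end{proof}

\section{Sharpness of the results}

We first give three counterexamples in Euclidean spaces. We then show that norm compactness of $G$ and the size of $\Gamma(\tau)$ are unavoidable. In the examples we use the following consequence of \eqref{eq:Delta}: if $F(A)\subseteq C$ and $0$ lies in the closure of $F(A)$, then $\theta=-\Delta_C\circ F$.

\begin{counterexample}[Condition \eqref{eq:phi} is not necessary]\label{ex:phi}
Let $F(u,y_1,y_2)=(y_1,y_2)$, $C=\mathbb R^2_+$ and
\[
A=\{(u,y_1,y_2):u^2\le y_1\le1,\ 0\le y_2\le2y_1\}.
\]
This set is compact and convex. On it, $\theta=\min\{y_1,y_2\}$ and $E_w=A\cap\{y_2=0\}$. Hence $d(\cdot,E_w)=y_2\le2\theta$, and (a) holds. For $0<u<1$, the point $x_u=(u,u^2,2u^2)$ lies in $A\setminus E_w$, and $\theta=y_1$ near $x_u$. Every $h=(h_0,h_1,h_2)\in T_A(x_u)$ satisfies $h_1\ge2uh_0$. So $\varphi(x_u)\ge-2u$, and \eqref{eq:phi} fails.
\end{counterexample}

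\begin{counterexample}[Closedness of $F(A)+C$ is needed in part 3]
Keep $F$ and $C$, and let $A=\{(u,y_1,y_2):y_1\ge e^u,\ y_2\ge0\}$. Again $\theta=\min\{y_1,y_2\}$ and $d(\cdot,E_w)=y_2$ on $A$. Statement (d) holds with $U=\{y_2<y_1\}$ and $\kappa=1$. Statement (a) fails along $(u,e^u,1)$ as $u\to-\infty$.
\end{counterexample}

\begin{counterexample}[Condition (ii) is needed in Theorem~\ref{thm:local}]
Let $F$ be the identity of $\mathbb R^4$, $Q=\{(t,s,p):t,p\ge0,\ tp\ge s^2\}$, $C=Q\times\mathbb R_+$ and
\[
A=\{\lambda(1,s,p,q):0\le\lambda\le1,\ s^2+s^4\le p\le1,\ 0\le q\le p\}.
\]
On $A$ we have $\theta(x)=\min\{-\Delta_Q(x_1,x_2,x_3),x_4\}$. The first term vanishes only at the points $(\lambda,0,0,0)$. Hence $E_w=A\cap\{x_4=0\}$ and $d(x,E_w)=x_4$ on $A$. For $\lambda>0$, the boundary of $Q$ is smooth at $(\lambda,0,0)$, with inner normal $(0,0,1)$. Since $x_4\le x_3$ on $A$, it follows that $\theta'(z;x-z)=x_4$ for all $z\in E_w\setminus\{0\}$ and $x\in A$. So $(T_1)$ holds at all solutions near $\bar x=(1,0,0,0)$. However, at $(1,s,s^2+s^4,s^2)$ the distance to $E_w$ is $s^2$, while $\theta\le s^4$. There is no local error bound at $\bar x$.
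\end{counterexample}

The two remaining theorems come from one construction. Let $X,Y,C,F$ be given. Give $\mathbb R\times X$ the maximum norm, and put $\widetilde F(t,x):=F(x)$. This changes neither $L$ nor, up to isometry, $G$.

Let $I=\{1,\dots,N\}$ or $I=\{1,2,\dots\}$. Fix $g_i\in G$ for $i\in I$, and $e\in X$ with $F(e)\in\intr C$. By \eqref{eq:Delta},
\[
0<\alpha:=-\Delta_C(F(e))\le\langle g_i,e\rangle\le\alpha':=L\|e\|.
\]
So $(Rx)_i:=\langle g_i,x\rangle/\langle g_i,e\rangle$ defines a bounded operator $R:X\to\ell_\infty(I)$ with $Re=(1,1,\dots)$. For $k\ge1$ with $2k\in I$, define $w^k\in\ell_\infty(I)$ by
\[
w^k_i=2^{i-2k}\quad\text{if }k\le i\le2k,\qquad w^k_i=1\quad\text{otherwise}.
\]

\begin{lemma}\label{lem:constr}
Let $M\ge3$ and $H\ge1$. Suppose that for each $j\in I$ there is $h_j\in X$ such that $u^j:=Rh_j$ satisfies
\begin{equation}\label{eq:h}
\|h_j\|\le H,\quad\|u^j\|\le H,\quad u^j_j=-1,\quad
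u^j_{i+1}+1\le Mu^j_i\ \ (i\le j,\ i+1\in I).
\end{equation}
Then there is a closed convex feasible set $\widetilde A\subseteq\mathbb R\times X$ for the objective $\widetilde F$ such that $E_w\neq\emptyset$, $\Theta=\theta$, and:
\begin{enumerate}
\item[(i)] $d(\xi,E_w)\le(H/\alpha)\theta(\xi)$ for all $\xi\in\widetilde A$ with $\theta(\xi)<\alpha$;
\item[(ii)] if $w^k\in R(X)$, then any constant $\kappa$ in (a) satisfies $\kappa\ge2^{k-1}/(\alpha'\|R\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c_i=2^{-i}/H$, $b_1=1$ and $b_{i+1}=2\bigl((M+b_i)/c_i+H\bigr)$. The sequence $(b_i)$ increases. Let $\widetilde A$ consist of the pairs $(t,x)$ such that $t\ge1$, $y:=Rx\ge0$ and
\begin{equation}\label{eq:constr}
y_{i+1}+c_i\|y\|\le My_i+b_i\sqrt t\qquad\text{whenever }i,i+1\in I .
\end{equation}
This set is closed and convex. The inequalities \eqref{eq:constr} all hold if $y\ge0$ and $\sqrt t\ge2\|y\|$. So the projection of $\widetilde A$ onto $X$ is the cone $Z=\{x:Rx\ge0\}$, and
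\[
\theta(t,x)=\sup_{a\in Z}\min_{g\in G}\langle g,x-a\rangle .
\]
Let $\nu(x)=\inf_i(Rx)_i$. Taking $a=x-\nu(x)e$ for the lower bound, and $g=g_i$ for the upper bound, we obtain
\begin{equation}\label{eq:nu}
\alpha\nu(x)\le\theta(t,x)\le\alpha'\nu(x),\qquad\forall(t,x)\in\widetilde A .
\end{equation}
Thus $E_w=\{(t,x)\in\widetilde A:\nu(x)=0\}$, which contains $z=(1,0)$. The function $\theta$ is independent of $t$ and positively homogeneous in $x$. Hence $\theta'(z;\xi-z)=\theta(\xi)$ for all $\xi$, and $\Theta=\theta$.

(i). Let $\xi=(t,x)\in\widetilde A$ satisfy $\theta(\xi)<\alpha$, and put $y=Rx$. By \eqref{eq:nu}, $\nu(x)<1$. Take any $j$ with $y_j<1$. Since $\nu$ is continuous and $u^j_j=-1$, there is $\varepsilon\in[0,y_j]$ with $\nu(x+\varepsilon h_j)=0$. We check that $y'=y+\varepsilon u^j\ge0$ satisfies \eqref{eq:constr}.

For $i\le j$, this follows from \eqref{eq:constr} for $y$, because $u^j_{i+1}+c_i\|u^j\|\le Mu^j_i$ by \eqref{eq:h}. For $i>j$, we use the $j$th inequality for $y$, which gives $c_j\|y\|\le M+b_j\sqrt t$. Hence $\|y'\|\le\|y\|+H\le b_{j+1}\sqrt t/2$, and
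\[
y'_{i+1}+c_i\|y'\|\le2\|y'\|\le b_i\sqrt t .
\]
So $(t,x+\varepsilon h_j)\in E_w$, and $d(\xi,E_w)\le Hy_j$. Take the infimum over $j$ and use \eqref{eq:nu}.

(ii). Let $Rx_k=w^k$. We have $\|w^k\|=1$, $w^k_{i+1}\le2w^k_i$ and $c_i\le2^{-i}\le w_i^k$. Since $M\ge3$, the point $\xi_s=(1,sx_k)$ lies in $\widetilde A$ for all $s>0$. By \eqref{eq:nu}, $\theta(\xi_s)\le\alpha'2^{-k}s$.

Let $(t,x)\in\widetilde A$ be within distance $s/(2\|R\|)$ of $\xi_s$, and put $y=Rx$. Then $y_i\ge s/2$ for $i\ge2k$, so $\|y\|\ge s/2$. For $i<2k$, \eqref{eq:constr} gives
\[
My_i\ge\frac{c_is}{2}-b_i\sqrt{1+\frac{s}{2\|R\|}} .
\]
For large $s$, these finitely many lower bounds are all positive, and so $\nu(x)>0$. For such $s$ we conclude that $d(\xi_s,E_w)\ge s/(2\|R\|)$, which proves (ii).
\end{proof}

\begin{theorem}\label{thm:noncompact}
Let $X,Y,C,F$ be given. Then $G$ is norm compact if and only if (b) implies (a) for the objective $\widetilde F$ and every closed convex set $\widetilde A\subseteq\mathbb R\times X$ with $E_w\ne\emptyset$. The same is true with ``(e) implies (f)'' in place of ``(b) implies (a)''.
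\end{theorem}

\begin{proof}
If $G$ is norm compact, apply Theorem~\ref{thm:main}. Suppose that it is not. We first find $g_i\in G$ and a bounded sequence $(x_j)$ in $X$ with $\langle g_i,x_j\rangle=\delta_{ij}$. The selection is a standard one, in the spirit of \cite{JR}.

Since $G$ is norm closed, there are $\delta>0$ and $\gamma_n\in G$ with mutual distances greater than $4\delta$. Choose a separable closed subspace $X_0$ such that the restrictions to $X_0$ keep this property, and work in $X_0^*$. Passing to a subsequence, we may assume that $\gamma_n\to\gamma$ weak$^*$ and $\|\gamma_n-\gamma\|>2\delta$.

For each finite-dimensional subspace $V\subseteq X_0^*$, we have $d(\gamma_n,V)>\delta/2$ for all large $n$. Otherwise, along a subsequence, there would be $v_n\in V$ with $\|\gamma_n-v_n\|\le\delta/2$ and $v_n\to v$ in norm. This would give $\|\gamma-v\|\le\delta/2$ and $\limsup\|\gamma_n-\gamma\|\le\delta$ along that subsequence, a contradiction.

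We can therefore choose, by induction, $g_j$ among the $\gamma_n$ and $a_j\in X_0$ such that
\[
\|a_j\|\le2/\delta,\qquad\langle g_j,a_j\rangle=1,\qquad\langle\gamma,a_j\rangle=0,
\]
\[
\langle g_i,a_j\rangle=0\quad\text{and}\quad|\langle g_j,a_i\rangle|\le2^{-j}\qquad(i<j).
\]
Indeed, take $g_j=\gamma_n$ with $n$ large. The last condition holds by weak$^*$ convergence. The vector $a_j$ exists because the norm of $g_j$ on the common kernel of $V=\spn\{\gamma,g_1,\dots,g_{j-1}\}$ equals $d(g_j,V)$. The matrix $S=(\langle g_i,a_k\rangle)_{i,k}$, as an operator on $\ell_1$, is within $1/2$ of the identity. So the vectors $x_j=\sum_k(S^{-1})_{kj}a_k$ satisfy $\|x_j\|\le4/\delta$ and $\langle g_i,x_j\rangle=\delta_{ij}$.

Define $R$ from these $g_i$, and multiply each $x_j$ by $\langle g_j,e\rangle$, so that $Rx_j$ is the $j$th unit vector. For $h_j=e-2x_j-5x_{j+1}$ we have
\[
Rh_j=(1,\dots,1,-1,-4,1,\dots),
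\]
with $-1$ in position $j$. Hence \eqref{eq:h} holds with $M=3$ and some $H$. Every $w^k$ lies in $R(X)$, since it differs from $Re$ in finitely many coordinates. For the set given by Lemma~\ref{lem:constr}, (b) and hence (e) hold, while (a) fails. Since $\Theta=\theta$, (f) fails too.
\end{proof}

Let $\Gamma^*(m,\tau)$ be the least constant such that $d(\cdot,E_w)\le\Gamma^*(m,\tau)\,\Theta$ on $A$ for every problem with $\dim Y\le m$ and $\|F\|=1$ in which $(T_\tau)$ holds at all points of $E_w$.

\begin{theorem}\label{thm:growth}
There are absolute constants $c,c',\tau_0>0$ such that
\[
c\,m\log\tau\le\log\log\Gamma^*(m,\tau)\le c'\,m\log\tau,\qquad\forall m\ge7,\ \forall\tau\ge\tau_0 .
\]
The lower bound holds already for finite-dimensional problems in which $\Theta=\theta$ and $F(A)+C$ is closed.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and \eqref{eq:upper}. For the lower bound, put
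\[
q=\lfloor(m-5)/2\rfloor\ge m/8,\qquad n=\lfloor\tau^{1/4}/3\rfloor,\qquad k=\lfloor(n^q-1)/2\rfloor,
\]
and $I=\{1,\dots,2k\}$. We take $\tau_0$ so large that $n\ge\max\{16,\tau^{1/5}\}$. By comparison of volumes, a maximal $1/n$-separated subset of the Euclidean unit ball of $\mathbb R^q$ has at least $n^q$ points. Choose distinct points $p_1,\dots,p_{2k+1}$ in it.

Let $V\subseteq\ell_\infty(I)$ be spanned by $w^k$ and the vectors that equal $\psi(p_i)$ at the indices $i$ of one parity and vanish at the others. Here $\psi$ ranges over the span of the affine functions and $|p|^2$. Then $\dim V\le2(q+2)+1\le m$. Take $X=Y=V$, let $F$ be the identity, and put $C=\{y\in V:y\ge0\}$ and $e=(1,\dots,1)$. The coordinate functionals are unit vectors of $C^+$, and we take them as the $g_i$. Then $R$ is the inclusion, and $\alpha=\alpha'=\|R\|=1$.

Let $M=8n^2$ and $H=M(M+1)\le81n^4\le\tau$. For $j\in I$ define $h_j=u^j\in V$ by
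\[
u^j_i=\begin{cases}
-1+2(M+1)n^2|p_i-p_j|^2,& i-j\text{ even},\\
-(M+1)+2(M+1)n^2|p_i-p_{j+1}|^2,& i-j\text{ odd}.
\end{cases}
\]
Then $u^j_j=-1$, and $u^j_{j+1}=-(M+1)$ if $j+1\in I$. Since $1\le n^2|p_i-p_l|^2\le4n^2$ for $i\ne l$, all other coordinates lie in $[M+1,H-1]$. So $u^j_{i+1}+1\le H\le Mu^j_i$ for $i<j$, and $u^j_{j+1}+1=Mu^j_j$ if $j+1\in I$. This proves \eqref{eq:h}.

Lemma~\ref{lem:constr} now gives a problem with $\Theta=\theta$ and $\widetilde F(\widetilde A)=C$. By part (i) of that lemma, (d) holds with $\kappa=H\le\tau$. So $(T_\tau)$ holds at all solutions. By part (ii),
\[
\Gamma^*(m,\tau)\ge2^{k-1}\ge2^{n^q/2-2}\ge2^{n^q/4}.
\]
Since $n^q\ge\max\{16,\tau^{m/40}\}$, the lower bound follows.
\end{proof}

\section{Conclusion}

When the scalarized objectives form a norm compact set and $F(A)+C$ is closed, the global error bound for $\theta$ is decided by first-order data at the weakly efficient points, whatever the size of the feasible set. Compactness of $G$ is the exact requirement in the sense of Theorem~\ref{thm:noncompact}, and the double logarithm of our constant has the optimal order. Two questions remain.
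\begin{itemize}
\item[(i)] The lower bound in Theorem~\ref{thm:growth} uses a specially chosen norm and cone. What is the worst-case constant for the cone $\mathbb R^m_+$ with the Euclidean norm?
\item[(ii)] Step 2 of Proposition~\ref{prop:core} uses that the functions $f_g$ are affine. Does Corollary~\ref{cor:fd} extend to $C$-convex objectives?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BF} J. V. Burke and M. C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993), 1340--1359.
\bibitem{Danes} J. Dane\v s, A geometric theorem useful in nonlinear functional analysis, Boll. Un. Mat. Ital. (4) 6 (1972), 369--375.
\bibitem{DY} S. Deng and X. Q. Yang, Weak sharp minima in multicriteria linear programming, SIAM J. Optim. 15 (2004), 456--460.
\bibitem{Han} Y. Han, Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781 (2026).
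\bibitem{Han2} Y. Han, Global and local error bounds: characterizations via directional derivatives and tangent cones, arXiv:2607.29004 (2026).
\bibitem{HYZ} C. Hu, X. Q. Yang and X. Y. Zheng, Uniform weak sharp minima for multiobjective optimization problems, PolyU Institutional Research Archive, handle 10397/113845.
\bibitem{JR} W. B. Johnson and H. P. Rosenthal, On $w^*$-basic sequences and their applications to the study of Banach spaces, Studia Math. 43 (1972), 77--92.
\bibitem{LP} A. S. Lewis and J.-S. Pang, Error bounds for convex inequality systems, in: Generalized Convexity, Generalized Monotonicity: Recent Results, Kluwer, 1998, 75--110.
\bibitem{LNY} C. G. Liu, K. F. Ng and W. H. Yang, Merit functions in vector optimization, Math. Program. 119 (2009), 215--237.
\bibitem{Luc} D. T. Luc, Theory of Vector Optimization, Springer, Berlin, 1989.
\bibitem{Penot} J.-P. Penot, The drop theorem, the petal theorem and Ekeland's variational principle, Nonlinear Anal. 10 (1986), 813--822.
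\bibitem{SW} M. Studniarski and D. E. Ward, Weak sharp minima: characterizations and sufficient conditions, SIAM J. Control Optim. 38 (1999), 219--236.
\bibitem{WTY} Z. Wei, M. Th\'era and J.-C. Yao, Primal characterizations of error bounds for composite-convex inequalities, arXiv:2210.00307 (2022).
\end{thebibliography}

\end{document}
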